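# Mixing Times of Glauber Dynamics Determine Connected Step Graphons and Generic Graphons

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fix a finite spin system with finite couplings scaled by $1/n$. Along a convergent sequence of dense graphs, its Glauber dynamics has mixing time $e^{(\Gamma+o(1))n}$, where the exponent $\Gamma$ depends on the sequence only through the limit graphon. We ask whether the graphon can be recovered by varying the spin system. We show that the exponents determine every connected step graphon, and also a generic graphon in the sense of Baire category, among all graphons. Free energies, in contrast, need not distinguish a two-community block model from an Erdős–Rényi graph. To tell two members of our class apart, it suffices to know which spin systems mix exponentially slowly. Among all graphons this weaker information is insufficient: every nonzero graphon bounded away from 1 has the same slowly mixing spin systems as a continuum of other graphons. Whether the exponents determine every connected graphon remains open.

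**Keywords and phrases** Glauber dynamics, graph limits, metastability, inverse problems

## 1 Introduction

Much of the behavior of Glauber dynamics on a large dense graph can be read from a graphon. Acharyya and Štefankovič [1] considered the ferromagnetic Ising model on graphs converging to a graphon $W$. They proved that the mixing time is $O(n\log n)$ when $\beta\lambda_1(W)<1$ and exponential when $\beta\lambda_1(W)>1$. Read backwards, this says that an observer who is told only at which temperatures the chain is slow learns the top eigenvalue of $W$. We ask how much more the observer learns by trying other spin systems. *Do the mixing times of Glauber dynamics determine the limit graphon?*

The equilibrium version of the question was studied by Borgs, Chayes, Lovász, Sós and Vesztergombi [3]. They showed that a graphon is determined by its *microcanonical* free energies, in which the number of vertices with each spin is prescribed. Ordinary free energies do not suffice, even for a two-community block model. Glauber dynamics conserves no spin counts, so one might expect it to miss the same structure. We show that the exponential growth rates of its mixing times determine every connected step graphon (stochastic block model) and a generic graphon. Within this class, one bit per spin system, slow or not, already separates any two graphons. Outside the class it may not: there are graph sequences that are not quasirandom but have exactly the same slow spin systems as $\mathcal G(n,1/2)$.

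For the positive results we give each spin two parts. The first is a label, which records a guess for the block of the vertex. The second is a vector that the interaction forces to be nearly the same at most vertices. This shared vector checks the edge densities between the label classes. When the check fails, it opens a downhill route to equilibrium. The chain can therefore be trapped only if the graph has a partition with prescribed densities. The negative result comes from an identity for the Poisson kernel, which destabilizes every state that varies along a circle.

## 2 Background

### 2.1 Spin Systems and Glauber Dynamics

A *spin system* $S=(\Sigma,J,h)$ consists of a finite set $\Sigma$ of at least two spins, a symmetric function $J:\Sigma^2\to\mathbb R$, and a function $h:\Sigma\to\mathbb R$. On a graph $G$ with $n$ vertices it defines the distribution $\mu(\sigma)\propto e^{-H(\sigma)}$, where

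$$H(\sigma)=\frac1n\sum_{uv\in E(G)}J(\sigma_u,\sigma_v)+\sum_v h(\sigma_v).$$

The model of [1] is $\Sigma=\{\pm1\}$, $J(s,s')=-\beta ss'$, $h=0$.

A step of the Glauber dynamics resamples the spin of a uniformly random vertex from its conditional distribution under $\mu$. The mixing time $\tau_{mix}(G,S)$ is the least positive number of steps after which the total variation distance to $\mu$ is at most $1/4$ from every start.

### 2.2 Graphons

A *graphon* is a symmetric measurable function $W:[0,1]^2\to[0,1]$. Other standard probability spaces may replace $[0,1]$. Its integral operator $T_W$ is compact on $L^2$, and its degree function is $d=T_W1$. A *step graphon* is constant on the products of the classes of a finite partition.

The cut norm is $\|W\|_\square=\sup_{A,A'}|\int_{A\times A'}W|$. The cut distance $\delta_\square(U,W)$ is the infimum of $\|U-W\|_\square$ over measure-preserving relabelings, or equivalently over couplings of the underlying spaces. We identify graphons at distance zero. Throughout, $G_n$ has $n$ vertices, and $G_n\to W$ means that the step graphons $W_{G_n}$ of the adjacency matrices converge in $\delta_\square$.

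We use the following facts from [13].

- The space of graphons is compact under $\delta_\square$.
- Step graphons are dense, even in $L^1$.
- If $G_n\to W$, the vertices can be ordered so that $\|W_{G_n}-W\|_\square\to0$.

Cut norm convergence implies weak $L^2$ convergence, so $\|W\|_2$ is lower semicontinuous under $\delta_\square$.

▶ **Definition 1** (Connected Graphon). $W$ is *connected* if $\int_{A\times A^c}W>0$ whenever $0<|A|<1$. In particular, $d>0$ almost everywhere.

### 2.3 Profiles, Quotients and Depth

A *profile* on a finite set $L$ is a measurable family $\rho=(\rho_x)_{x\in[0,1]}$ of probability distributions on $L$. We write $\rho^i(x)=\rho_x(i)$, and $\mathbb E_x$ for expectation under $\rho_x$. Paths and local minima refer to the $L^2$ norm. The *quotient* of $W$ by $\rho$ is

$$Q_W(\rho)=(\alpha,X),\qquad \alpha_i=\int\rho^i,\qquad X_{ij}=\langle\rho^i,T_W\rho^j\rangle .$$

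Profiles form a weakly compact convex set and $Q_W$ is weakly continuous. Hence, for each $L$, the set $\mathcal Q(W)$ of quotients is compact. Replacing $W$ by $U$ changes each $X_{ij}$ by at most $\|W-U\|_\square$.

For a profile on $\Sigma$, put

$$\mathcal E_W(\rho)=\tfrac12\sum_{s,s'}J(s,s')X_{ss'}+\sum_sh(s)\alpha_s,\qquad I(\rho)=\int\sum_s\rho_x(s)\log\rho_x(s)\,dx,$$

and $\mathcal F_W=\mathcal E_W+I$. The *free energy* of $S$ on $W$ is $\min\mathcal F_W$.

▶ **Definition 2** (Depth). Let $f$ be a continuous function on a convex set. Let $\operatorname{ht}(p,p')$ be the infimum of $\max f$ over paths from $p$ to $p'$. The *depth* of $f$ is

$$\operatorname{dep}(f)=\sup_{p,p'}\big[\operatorname{ht}(p,p')-\max\{f(p),f(p')\}\big].$$

The *mixing exponent* of $S$ on $W$ is $\Gamma(W,S)=\operatorname{dep}(\mathcal F_W)$.

Directly from the definition,

$$|\operatorname{dep}(f)-\operatorname{dep}(g)|\le2\sup|f-g|.\tag{1}$$

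The next proposition is a graphon form of the critical depth principle of Holley and Stroock [10].

▶ **Proposition 3.** *For every $S$, the exponent $\Gamma(W,S)$ is Lipschitz in $W$ under $\delta_\square$. If $G_n\to W$, then $\frac1n\log\tau_{mix}(G_n,S)\to\Gamma(W,S)$.*

## 3 Main Results and Related Works

### 3.1 Results for Mixing Exponents

Earlier work on dense graphs computes mixing and crossover times from the graph. Besides [1], there are precise results for the Ising model on the complete graph [8], on Erdős–Rényi graphs [7], and with inhomogeneous random couplings [4]. In the inverse direction, Bresler, Gamarnik and Shah [5] learn a graph from a trajectory of the dynamics, which reveals individual spins. Inverse problems for graphons built from heat kernels are studied in [2]. The closest result to ours is the theorem of [3] that graph convergence is equivalent to convergence of all microcanonical free energies. We prove a dynamical counterpart that needs no constraint on the spin counts.

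▶ **Theorem 4.** *There is a set $\mathcal R$ of connected graphons that contains every connected step graphon and is a dense $G_\delta$ in both the cut distance and the $L^1$ distance, such that every $W\in\mathcal R$ has the following properties.*

1. *If $U$ is any graphon with $\Gamma(U,S)=\Gamma(W,S)$ for all $S$, then $\delta_\square(U,W)=0$.*
2. *An arbitrary graph sequence satisfies $G_n\to W$ if and only if $\frac1n\log\tau_{mix}(G_n,S)\to\Gamma(W,S)$ for all $S$.*

Taking $W$ to be a positive constant gives a characterization of quasirandomness by mixing times. Connectivity cannot be dropped (Section 9.2). The next theorem shows that on connected graphons the exponents carry strictly more information than the free energies.

▶ **Theorem 5.** *Two connected graphons with the same mixing exponents for all $S$ have the same free energies for all $S$. The converse fails for the constant graphon $1/2$ and a connected graphon with two steps.*

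### 3.2 Results for the Dynamical Phase Diagram

The *dynamical phase diagram* of $W$ is $\operatorname{Slow}(W)=\{S:\Gamma(W,S)>0\}$. If $G_n\to W$, the mixing time is $e^{\Theta(n)}$ for $S\in\operatorname{Slow}(W)$ and $e^{o(n)}$ for all other $S$. The threshold of [1] describes this set along the ferromagnetic Ising line.

▶ **Theorem 6.** *If $U,W\in\mathcal R$ and $\operatorname{Slow}(U)=\operatorname{Slow}(W)$, then $\delta_\square(U,W)=0$.*

Here both graphons are required to lie in $\mathcal R$. To see why, consider the Poisson kernel

$$\Pi_r(z)=\frac{1-r^2}{1-2r\cos z+r^2}=\sum_{l\in\mathbb Z}r^{|l|}e^{ilz}$$

on the circle $\mathbb T$ with its uniform probability measure. On $[0,1]\times\mathbb T$, define

$$W^{(r)}\big((x,z),(y,z')\big)=W(x,y)\,\Pi_r(z-z').$$

▶ **Theorem 7.** *Let $W$ be a nonzero graphon, and let $0<r<1/9$ satisfy $\frac{1+r}{1-r}\|W\|_\infty\le1$. For every spin system $S$,*

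$$(1-9r)\,\Gamma(W,S)\le\Gamma(W^{(r)},S)\le\Gamma(W,S),$$

*and the two graphons have the same free energy. In particular $\operatorname{Slow}(W^{(r)})=\operatorname{Slow}(W)$. The graphons $W^{(r)}$ are distinct from $W$ and from each other.*

The upper bound is an analogue of the theorem of Casten–Holland [6] and Matano [14], that scalar reaction–diffusion equations with Neumann conditions have no stable patterns in convex domains. Its proof sums the second variation over conformal vector fields, an idea due to Lawson and Simons [11].

**Remark (what remains open).** We do not know whether Theorem 4 holds for every connected graphon. The spin systems we construct have many spins, and we give no bound on their number.

## 4 Organization

Section 5 shows that the natural labeling of a step graphon is a strict local minimum of a linear function of the quotient. Section 6 builds spin systems that simulate a global variable and proves Theorem 5. Sections 7 and 8 use these systems to prove Theorems 4 and 6. Section 9 contains the counterexamples. Proposition 3 and two analytic lemmas are proved in the Appendix.

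## 5 Labeling a Step Graphon

Let $W$ be a step graphon with step sizes $a_1,\dots,a_k>0$ and value matrix $P$. After merging steps, we may assume that the rows of $P$ are distinct. The *natural labeling* gives label $i$ to step $i$. Its quotient is $Q_0=\big((a_i),(a_ia_jP_{ij})\big)$.

Given a graphon $U$ and a profile $\rho$ on $[k]$, equip $[0,1]\times[k]$ with the measure $\rho^i(x)\,dx$. On this space define the *residual* $R((x,i),(y,j))=U(x,y)-P_{ij}$.

▶ **Lemma 8.** *If $|Q_U(\rho)-Q_0|_1\le\eta$, then*

$$\delta_\square(U,W)\le\|R\|_\square+\eta\qquad\text{and}\qquad\|R\|_\square^2\le\|R\|_2^2\le\|U\|_2^2-\|W\|_2^2+2\eta .$$

**Proof.** The residual is the difference between a copy of $U$ and the step graphon with matrix $P$ and sizes $\alpha$. The latter is within $\eta$ of $W$. Moreover,

$$\|R\|_2^2=\|U\|_2^2-2\sum P_{ij}X_{ij}+\sum P_{ij}^2\alpha_i\alpha_j.$$

Replacing $(\alpha,X)$ by $Q_0$ changes this expression by at most $2\eta$ and turns it into $\|U\|_2^2-\|W\|_2^2$. ◀

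▶ **Lemma 9.** *There are $\eta_0>0$ and a linear function $\ell_0$ with $\ell_0(Q_0)=0$ such that $\ell_0(Q)\ge|Q-Q_0|_1$ for all $Q\in\mathcal Q(W)$ with $|Q-Q_0|_1\le\eta_0$.*

**Proof.** The quotient $Q_W(\rho)$ depends only on the stochastic matrix $M$, where $M_{bi}$ is the average of $\rho^i$ over step $b$.

Suppose first that the quotient is $Q_0$. Lemma 8 with $U=W$ gives $P_{bc}=P_{ij}$ whenever $M_{bi}M_{cj}>0$. The rows of $P$ are distinct, so no label occurs in two steps. Thus $M$ is a permutation matrix, and the permutation preserves $a$ and $P$. Applying such a permutation to the steps leaves every quotient unchanged. By compactness it therefore suffices to treat $M$ near the identity.

Let $\ell_0(Q)=\sum_i\alpha_i\sum_ca_cP_{ic}^2-\sum_{i,j}P_{ij}X_{ij}$, and let $\varepsilon=\sum_{b\ne i}a_bM_{bi}$ be the mislabeled mass. Expanding at the identity gives

$$\ell_0(Q)=\sum_{b\ne i}a_bM_{bi}\sum_ca_c(P_{ic}-P_{bc})^2+O(\varepsilon^2).$$

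Each inner sum is positive, and $|Q-Q_0|_1=O(\varepsilon)$. A large multiple of $\ell_0$ has the required property. ◀

## 6 Simulating a Global Variable

▶ **Definition 10** (Landscape). A *landscape* with label set $L$ is a function

$$\Psi(t,Q)=|t|^2+\sum_ib_i(t)\alpha_i+\sum_{i,j}A_{ij}(t)X_{ij},\qquad t\in\mathbb R^m,$$

where $b_i$ and $A_{ij}=A_{ji}$ are bounded and Lipschitz. We write $\operatorname{dep}_W(\Psi)$ for the depth of $(t,\rho)\mapsto\Psi(t,Q_W(\rho))$.

Terms independent of $Q$ can be included because $\sum\alpha_i=1$. By (1), $\operatorname{dep}_W(\Psi)$ is finite and is continuous in $W$.

To realize $\Psi$, we give each vertex its own copy of $t$. Fix a Lipschitz function $\chi:\mathbb R^m\to[0,1]$ that equals 1 on the supports of the $A_{ij}$. For positive integers $K$ and $B$, the system $S_{K,B}$ has spins $(t,i)$, where $i\in L$ and $t$ lies in the grid $B^{-4}\mathbb Z^m\cap[-K^2,K^2]^m$. Its couplings are $J=B\hat J$ and $h=B\hat h$, where

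$$\hat J\big((t,i),(t',j)\big)=K|t-t'|^2+\chi(t)\chi(t')\big(A_{ij}(t)+A_{ij}(t')\big),\qquad\hat h(t,i)=|t|^2+b_i(t).$$

Write $\mathcal E_W/B=N+Y$, where

$$N=\int\mathbb E_x|t|^2\,dx+\frac K2\iint W(x,y)\,\mathbb E_x\mathbb E_y|t-t'|^2\,dx\,dy .$$

Both terms make sense for distributions that are not supported on the grid. The term $Y$ is bounded, and moving the values of $t$ by an average distance $\varepsilon$ changes it by $O(\varepsilon)$. These bounds do not depend on $K$ or $B$. If $t$ is constant, then $N+Y=\Psi(t,Q)$, where $Q$ is the quotient of the label marginal. Put $\bar t=\int\mathbb E_xt\,dx$.

▶ **Lemma 11.** *Let $W$ be connected and $C,\varepsilon>0$. For all large $K$, the bound $N\le C$ implies $\int\mathbb E_x|t-\bar t|\,dx\le\varepsilon$.*

**Proof.** Suppose there are counterexamples with $K\to\infty$. Let $\phi$ be the arctangent of one coordinate of $t$. Along a subsequence, $\mathbb E_x\phi$ and $\mathbb E_x\phi^2$ converge weakly to functions $f$ and $g$, and $g\ge f^2$ by convexity. Since $T_W$ is compact,

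$$0=\lim\iint W\,\mathbb E_x\mathbb E_y(\phi-\phi')^2=2\int d\,(g-f^2)+\iint W(x,y)\big(f(x)-f(y)\big)^2.$$

Connectivity forces $f$ to be constant and $g=f^2$. Thus $\phi$ converges in probability to a constant.

Apply this to each coordinate. The second moments of $t$ are bounded, so $t$ converges in $L^1$ to a finite constant. This is a contradiction. ◀

▶ **Lemma 12.** *If $W$ is connected, then*

$$\lim_{K\to\infty}\limsup_{B\to\infty}\big|\Gamma(W,S_{K,B})/B-\operatorname{dep}_W(\Psi)\big|=0.$$

**Proof.** Fix $\varepsilon>0$, take $K$ large, and let $B\to\infty$. Since $|I|=O_K(\log B)$, equation (1) gives $\Gamma/B=\operatorname{dep}(N+Y)+o(1)$.

Round each point of the box to the grid by independent unbiased rounding of its coordinates. The resulting distribution is continuous in the point, grid points are fixed, and $N+Y$ changes by $o(1)$. We may therefore construct paths off the grid and then round them.

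*Upper bound.* Start from any profile and replace $t$ by $st$, with $s$ decreasing from 1. The first term becomes $s^2N$. The second is Lipschitz in $s$ with constant $C_1\sqrt N$, where $C_1$ does not depend on $K$ or $B$. Hence we reach $N\le C_1^2$ without increasing $N+Y$.

Next contract $t$ linearly to $\bar t$. This does not increase $N$, and by Lemma 11 it changes $Y$ by $O(\varepsilon)$. Now $t$ is constant and bounded. Two such points are joined by a path with $t$ constant across vertices, on which $\Psi$ exceeds the larger endpoint value by at most $\operatorname{dep}_W(\Psi)+\varepsilon$. Since $\Psi\to\infty$ as $|t|\to\infty$, this path stays in the box for large $K$. Therefore $\operatorname{dep}(N+Y)\le\operatorname{dep}_W(\Psi)+O(\varepsilon)$.

*Lower bound.* Fix two points $p,p'$ in the domain of $\Psi$, and join their roundings by a nearly optimal path for $N+Y$. By the upper bound, $N$ is bounded along this path independently of $K$. Map each profile to $\bar t$ and its label marginal. This gives a path from $p$ to $p'$. On it, $\Psi\le N+Y+O(\varepsilon)$, by Lemma 11 and $|\bar t|^2\le N$. The lower bound follows on taking the supremum over $p,p'$. ◀

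We will also use functions $\Psi(t,Q)$ that are affine in $Q$ with Lipschitz coefficients, but are defined only for $t$ in a compact convex set containing 0. Let $\pi$ be the nearest-point projection onto that set. Then $\Psi(\pi t,Q)+|t|^2-|\pi t|^2$ is a landscape. It has the same depth, because moving $t$ straight to $\pi t$ does not increase it. We call such functions landscapes too.

▶ **Lemma 13.** *If $W$ is connected and $\Gamma(U,S)=\Gamma(W,S)$ for all $S$, then $U$ is connected and $\operatorname{dep}_U(\Psi)=\operatorname{dep}_W(\Psi)$ for every landscape $\Psi$.*

**Proof.** By Lemma 12, only connectivity needs proof. Take one label and $m=1$. Let $\Psi(t)$ equal $t^2$ for $t\le1$, $(t-2)^2$ on $[1,2]$, and $t^2-4$ for $t\ge2$. Its depth is 1, and $0\le\Psi(st)\le\Psi(t)+1$ for $s\in[0,1]$.

Suppose that $U$ vanishes on $A\times A^c$, where $0<|A|<1$. From any profile, scale $t$ to zero first on $A$ and then on $A^c$. The interaction term never increases, and the first stage ends no higher than it began. Thus, for every $K$,

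$$\Gamma(U,S_{K,B})/B\le\max\{|A|,1-|A|\}+o(1).$$

This contradicts Lemma 12 for $W$. ◀

**Proof of Theorem 5.** Let $\ell$ be a linear function of the quotient, and let $c>\sup|\ell|$. On $t\in[-1,1]$, the landscape $|t|(\ell(Q)-c)$ has depth $c-\min_{\mathcal Q(W)}\ell$. By Lemma 13, the exponents determine all such minima.

Now fix $S$, and let $L$ be a fine net of distributions on $\Sigma$. A profile $\xi$ on $L$ induces the profile $\rho_x=\sum_{p\in L}\xi_x(p)\,p$ on $\Sigma$. The quantity $\mathcal E_W(\rho)+\sum_p\alpha_pI(p)$ is linear in $Q_W(\xi)$, and it is at least $\mathcal F_W(\rho)$ by convexity. Rounding to the net shows that its minimum tends to $\min\mathcal F_W$ as the net is refined. This proves the first claim.

For the second, let $\omega=\pm1$ on the two halves of $[0,1]$, and put $U(x,y)=\frac12(1+\theta^2\omega(x)\omega(y))$ with $0<\theta<1$. Given $\rho$, form the constant profiles $\rho_\pm=\int(1\pm\theta\omega(x))\rho_x\,dx$. Then $\mathcal E_U(\rho)$ is the average of $\mathcal E_{1/2}(\rho_\pm)$, and $I(\rho)$ is at least the average of $I(\rho_\pm)$. So $\min\mathcal F_U$ is attained at a constant profile. The same holds for $\mathcal F_{1/2}$, and the two functionals agree on constant profiles. The exponents differ for some $S$ by Theorem 4. ◀

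## 7 Recovery from the Mixing Exponents

We first show that a landscape can measure the cost of leaving a polytope of quotients.

▶ **Lemma 14.** *Let $\ell,\psi_1,\dots,\psi_m$ be affine functions of the quotient, let $\mathcal C=\{Q:\min_j\psi_j(Q)>0\}$, and let $c,c'>0$. Suppose that some quotient $Q_W(\rho_0)\in\mathcal C$ has $\ell=0$, and that $\ell>c$ at every quotient of $W$ with $\min_j\psi_j=0$. Then there is a landscape $\Psi$ with the following properties.*

1. *$\operatorname{dep}_W(\Psi)\ge c$.*
2. *Let $U$ be a graphon. Suppose that from every profile with $Q_U(\rho)\in\mathcal C$, there is a path whose quotient leaves $\mathcal C$ and along which $\ell$ exceeds its initial value by at most $c'$. Then $\operatorname{dep}_U(\Psi)\le c'$.*

**Proof.** By compactness, there is $\zeta>0$ such that $\ell>c$ at all quotients of $W$ with $0\le\min_j\psi_j\le\zeta$. Choose $\lambda$ with $\lambda\zeta\ge c+\sup|\ell|$. On the simplex where $t_j\ge0$ and $\tau=\sum t_j\le2$, define

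$$\Psi(t,Q)=\begin{cases}\ell(Q)+\lambda\sum_jt_j\psi_j(Q),&\tau\le1,\\(2-\tau)\Psi(t/\tau,Q)-(\tau-1)M,&1\le\tau\le2.\end{cases}$$

Here $M$ exceeds $|\Psi|$ for all $\tau\le1$ and all quotients of all graphons. On the face $\tau=2$, the function equals its minimum $-M$.

For part 1, follow a path from $(0,\rho_0)$ to that face. Stop when $\min_j\psi_j=\zeta$ or $\tau=1$ first occurs. In the first case $\Psi\ge\ell>c$. In the second, $\Psi\ge\ell+\lambda\zeta\ge c$.

For part 2, we join each point to the face with a rise of at most $c'$. If $\tau\ge1$, move $t$ radially outward. If $\tau<1$, then $\Psi$ is affine along the ray, so we can move to $\tau=1$ or to $t=0$ without a rise. At $t=0$, follow the assumed path until some $\psi_j\le0$, and then increase $t_j$. ◀

▶ **Proposition 15.** *Let $W$ be a connected step graphon and $0<\varepsilon\le1$. There is $r>0$ with the following property. If $W'$ is connected, $\delta_\square(W',W)<r$, and $\Gamma(U,S)=\Gamma(W',S)$ for all $S$, then $\delta_\square(U,W)<\varepsilon$.*

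**Proof.** We use the notation of Section 5 and a small parameter $\eta\le\eta_0$. Implied constants depend only on $W$. The idea is to attach signs to each pair of steps. Reversing these signs is cheaper whenever the pair has internal structure.

**The labels.** Let $p=(i,j)$ range over the ordered pairs with $P_{ij}>0$. A label consists of an index in $[k]$ and two signs $\omega_p,\omega'_p$ for each $p$. Given a graphon $U$ and a profile, let $\rho^i$ be the index marginal and $\bar Q$ its quotient. For $p=(i,j)$ and bounded functions $f,g$, set

$$\langle f,g\rangle_p=\frac{\langle\rho^if,\,T_U(\rho^jg)\rangle}{a_ia_jP_{ij}},\qquad\bar f=\frac1{a_i}\int\rho^if,\qquad\bar g=\frac1{a_j}\int\rho^jg .$$

Let $f_p(x)$ be the mean of $\omega_p$ at $x$ given index $i$. Let $g_p(x)$ be the mean of $\omega'_p$ at $x$ given index $j$. Then $\langle1,1\rangle_p$, $\langle f_p,g_p\rangle_p$, $\bar f_p$ and $\bar g_p$ are linear in the full quotient. Define

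$$\ell=\frac2\eta\,\ell_0(\bar Q)+\sum_p\big(\langle1,1\rangle_p-\langle f_p,g_p\rangle_p\big),$$

$$\mathcal C=\big\{|\bar Q-Q_0|_1<\eta,\ \ \bar f_p+\bar g_p<-\sqrt\eta\ \text{ for all }p\big\}.$$

The set $\mathcal C$ is given by finitely many affine inequalities. Each summand indexed by $p$ is nonnegative, and $\langle1,1\rangle_p=1+O(\eta)$ on the closure of $\mathcal C$.

**Leaving $\mathcal C$ is expensive for $W$.** The natural labeling with all signs $-1$ lies in $\mathcal C$ and has $\ell=0$. Consider a quotient of $W$ on the boundary of $\mathcal C$. If $|\bar Q-Q_0|_1=\eta$, then $\ell\ge2$ by Lemma 9. Otherwise $\bar f_p+\bar g_p=-\sqrt\eta$ for some $p$. Lemma 8 with $U=W$ gives $\|R\|_2\le\sqrt{2\eta}$, so

$$\langle f_p,g_p\rangle_p=\bar f_p\bar g_p+O(\sqrt\eta)\le\eta/4+O(\sqrt\eta).$$

Also $\ell_0(\bar Q)\ge0$. In both cases $\ell>c$, for a constant $c=1-O(\sqrt\eta)$.

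**Leaving $\mathcal C$ is cheaper if $\delta_\square(U,W)\ge\varepsilon$.** Take any profile whose $U$-quotient is in $\mathcal C$. We claim that there are a pair $p$ and functions $f,g$ with values in $[-1,1]$ such that

$$\bar f+\bar g=O(\eta)\qquad\text{and}\qquad\langle f,g\rangle_p\ge\gamma:=\varepsilon^2/300.\tag{2}$$

By Lemma 8, $\|R\|_\square\ge\varepsilon-\eta$. The pairs with $P_{ij}=0$ contribute at most $\eta$, and $\sum a_ia_jP_{ij}\le1$. So there are a pair $p$ and indicator functions $u,w$ with $|\langle u,w\rangle_p-\bar u\bar w|\ge\varepsilon-2\eta$.

Subtract constants in $[0,1]$ from $u$ and $w$ to obtain $u_0,w_0$ with $\bar u_0=\bar w_0=0$. For small $\eta$, one of the numbers $\langle u_0,w_0\rangle_p$, $\langle u_0,1\rangle_p$, $\langle1,w_0\rangle_p$ has absolute value at least $\varepsilon/4$. After a sign change it is positive. In the first case take $(f,g)=(u_0,w_0)$. In the second take $f=u_0/2-\varepsilon/16$ and $g=\varepsilon/16$, which gives

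$$\langle f,g\rangle_p\ge\frac{\varepsilon^2}{128}-(1+O(\eta))\frac{\varepsilon^2}{256}\ge\gamma.$$

The third case is symmetric. This proves (2).

Replacing $(f,g)$ by $(-f,-g)$ if needed, we may also assume $\langle f_p,g\rangle_p+\langle f,g_p\rangle_p\ge0$. Resample the signs $\omega_p,\omega'_p$ at each $x$ with means $f(x),g(x)$, and move linearly to the resulting profile. By (2), the endpoint lies outside $\mathcal C$.

Only the $p$-th summand of $\ell$ changes along this path. With $\nu=\langle f_p,g_p\rangle_p\le1+O(\eta)$, its rise at time $s$ is at most

$$\nu-(1-s)^2\nu-s^2\gamma .$$

This is nonpositive if $\nu\le0$. If $\nu>0$, it is at most $\nu^2/(\nu+\gamma)$. So the rise is at most a constant $c'=(1+O(\eta))/(1+\gamma)$.

**Conclusion.** Fix $\eta$ small enough that $c'<c$, and take $\Psi$ from Lemma 14. By continuity, $\operatorname{dep}_{W'}(\Psi)>c'$ when $r$ is small. Lemma 13 then gives $\operatorname{dep}_U(\Psi)>c'$, so $\delta_\square(U,W)<\varepsilon$. ◀

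## 8 Recovery from the Phase Diagram

### 8.1 Spin Systems with Exponent Zero

To separate phase diagrams we need an exponent that is exactly zero, which Lemma 12 does not provide. Call a landscape *tame* if all $b_i$ and $A_{ij}$ are smooth with compact support in $\{|t|>1\}$, and $|\nabla b_i|\le1/2$. For a tame landscape, we choose $\chi$ smooth with compact support in $\{|t|>1\}$. Call a point *stable* for a function if the gradient vanishes there and the Hessian is positive semidefinite.

▶ **Lemma 16.** *Let $U$ be connected and $\Psi$ tame. Suppose that for every $Q\in\mathcal Q(U)$, the only stable point of $\Psi(\cdot,Q)$ is $t=0$. Then $\Gamma(U,S_{K,B})=0$ for all large $K$ and all $B\ge B_0(K)$.*

The proof is in the Appendix.

▶ **Proposition 17.** *Let $W$ be a connected step graphon with natural quotient $Q_0$, and let $\eta>0$. There is $r>0$ with the following property. If $W'$ and $U$ are connected, $\delta_\square(W',W)<r$, and $\operatorname{Slow}(U)=\operatorname{Slow}(W')$, then $U$ has a quotient $Q$ with $|Q-Q_0|_1\le\eta$.*

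**Proof.** By Lemmas 12 and 16, no tame landscape can satisfy the hypothesis of Lemma 16 for one of $U,W'$ while having positive depth for the other. We use this twice. Note that $e(Q)=\sum X_{ij}$ equals the edge density of the graphon, whatever the profile.

**Step 1: the densities agree.** Suppose that they are $e_1<e_2$. Take $\Psi=t^2-e(Q)\beta(t)$, where $\beta$ is a smooth bump supported in $[2,3]$. Scale $\beta$ so that $1/e_2<\max\beta'(t)/(2t)<1/e_1$. At density $e_1$, the only critical point is 0. At density $e_2$, the function increases on $[0,2]$ and later decreases somewhere, so it has positive depth. This is impossible. Hence $U$ and $W'$ have a common density $e>0$.

**Step 2: a function with a degenerate maximum.** Let $m=k+k^2\ge2$. We construct a smooth function $g\ge0$ on $\mathbb R^m$ with these properties:

- $g(t)-|t|^2$ has compact support in $\{|t|>1\}$;
- $g(t)=g_0-|t-t_1|^4$ near some point $t_1$;
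- $g$ has no stable points other than $0$ and $t_1$.

Start with $|t|^2+\beta(|t-t_0|)$, where $|t_0|=4$. Here $\beta$ is smooth and nonincreasing, vanishes on $[2,\infty)$, and equals a constant minus $9u^2$ for $u\in[0,1]$.

A critical point with $u=|t-t_0|\le2$ satisfies $(2+\beta'(u)/u)(t-t_0)=-2t_0$. The scalar factor is at most 2 and has absolute value $8/u\ge4$, so it is negative. This factor is the Hessian eigenvalue in the directions orthogonal to $t-t_0$. The point is therefore not stable.

Within distance $1/4$ of $t_1=9t_0/8$, the function equals $g_0-8|t-t_1|^2$. Inside that ball, change $8|t-t_1|^2$ to a smooth radial function that has positive radial derivative and equals $|t-t_1|^4$ near $t_1$. This gives $g$.

**Step 3: checking the quotient.** Suppose that $U$ has no quotient as claimed. Write $s=t-t_1$ and $y=Q-Q_0\in\mathbb R^m$. Every quotient of $U$ then has $|y|>\eta_1:=\eta/\sqrt m$. Let $\theta$ be a smooth cutoff, compactly supported in $\{|t|>1\}$ and equal to 1 near $t_1$. For small $\kappa>0$, put

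$$\Psi^\circ(t,Q)=g(t)+\theta(t)\Big(\kappa^2|s|^2+\frac{\kappa^3}{\eta_1}\langle s,y\rangle+\kappa^3\ell_0(Q)\Big).$$

Replacing $g(t)$ by $|t|^2+(g(t)-|t|^2)\,e(Q)/e$ gives a landscape $\Psi$ that agrees with $\Psi^\circ$ on all quotients of $U$ and $W'$. Its coefficients $b_i$ have gradients $O(\kappa^2)$, so $\Psi$ is tame.

Fix a small open ball around $t_1$ on which $\theta=1$ and $g=g_0-|s|^4$. For small $\kappa$, compactness shows that 0 is the only stable point outside this ball. At a stable point inside it, the Hessian condition gives $12|s|^2\le2\kappa^2$. The gradient condition then gives

$$\kappa^3|y|/\eta_1=(2\kappa^2-4|s|^2)\,|s|<\kappa^3.$$

This is impossible for $U$. So $U$ satisfies the hypothesis of Lemma 16.

For $W$, consider the region where $|s|\le\kappa/\sqrt2$ and $|y|_1\le\eta_2:=\min\{\eta_0,\eta_1/8\}$. In this region Lemma 9 gives

$$\Psi^\circ-g_0\ge\kappa^2|s|^2-|s|^4-\kappa^4/8+\kappa^3|y|_1 .$$

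For small $\kappa$, the right side is at least $\kappa^4/8$ whenever either constraint is tight. Now take the natural labeling. At $t=t_1$, inside the region, the value of $\Psi^\circ$ is $g_0$. At $t=0$, outside the region, it is $0\le g_0$. Hence $\operatorname{dep}_W(\Psi^\circ)\ge\kappa^4/8$.

The choice of $\Psi^\circ$ depended only on $W$ and $\eta$. So for small $r$ we have $\operatorname{dep}_{W'}(\Psi)=\operatorname{dep}_{W'}(\Psi^\circ)>0$, a contradiction. ◀

### 8.2 Proofs of Theorems 4 and 6

For each connected step graphon $V$ and each integer $l\ge1$, choose $r(V,l)\le1/l$ that works in Propositions 15 and 17 with $\varepsilon=\eta=1/l$. Define

$$\mathcal R=\{W\text{ connected}\}\cap\bigcap_{l\ge1}\bigcup_V\{W:\delta_\square(W,V)<r(V,l)\}.$$

We check that the connected graphons form a $G_\delta$. A graphon is connected exactly when, for every $l\ge2$, the minimum of $X_{12}$ over two-label quotients with $\alpha_1,\alpha_2\ge1/l$ is positive. Indeed, a disconnecting set gives $X_{12}=0$. Conversely, $2X_{12}\ge\iint W(x,y)(\rho^1(x)-\rho^1(y))^2$, so on a connected graphon $X_{12}=0$ forces $\rho^1\equiv0$ or $\rho^1\equiv1$. Each of these minima is continuous in $W$.

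Thus $\mathcal R$ is a $G_\delta$ in both metrics. It contains all connected step graphons, and these are dense in both metrics.

Let $W\in\mathcal R$, and choose $V_l$ with $\delta_\square(W,V_l)<r(V_l,l)$. If $U$ has the same exponents as $W$, Proposition 15 gives $\delta_\square(U,W)\le2/l$ for every $l$. This proves Theorem 4.1. Theorem 4.2 follows from Proposition 3 and compactness, since every subsequential limit of $G_n$ has the exponents of $W$.

For Theorem 6, assume by symmetry that $\|U\|_2\le\|W\|_2$. Proposition 17 and Lemma 8 give

$$\delta_\square(U,V_l)\le\big(\|U\|_2^2-\|V_l\|_2^2+2/l\big)^{1/2}+1/l .$$

Since $V_l\to W$, lower semicontinuity of the $L^2$ norm makes the right side tend to zero. ◀

## 9 Counterexamples

### 9.1 Graphons with the Same Phase Diagram

We need the following facts about local minima. They are proved in the Appendix.

▶ **Lemma 18.** *Fix a graphon $W$ and a spin system.*

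1. *On each path component of $\{\mathcal F_W<c\}$, the function $\mathcal F_W$ attains its minimum. The supremum defining $\operatorname{dep}(\mathcal F_W)$ may be restricted to pairs of local minima.*
2. *A local minimum satisfies $\rho_x(s)\propto\exp\big(-h(s)-\sum_{s'}J(s,s')\,T_W\rho^{s'}(x)\big)$. For every bounded $\delta$ with $\sum_s\delta_x(s)=0$, it also satisfies*

$$\int\sum_s\frac{\delta_x(s)^2}{\rho_x(s)}\,dx+\iint W(x,y)\,\delta_x^{\top}J\delta_y\,dx\,dy\ge0.\tag{3}$$

**Proof of Theorem 7.** Since $\|W^{(r)}\|_2^2=\frac{1+r^2}{1-r^2}\|W\|_2^2$, the graphons are distinct.

**Upper bound.** Let $\rho=(\rho_{x,z})$ be a local minimum for $W^{(r)}$. By the fixed point equation in Lemma 18, it is smooth in $z$, with bounded derivative $\dot\rho$. Differentiation in $z$ commutes with $T_{W^{(r)}}$. Differentiating the logarithm of the equation and pairing with $\dot\rho$ therefore gives

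$$D:=\int\sum_s\frac{\dot\rho(s)^2}{\rho(s)}=-\iint W(x,y)\,\Pi_r(z-z')\,\dot\rho_{x,z}^\top J\dot\rho_{y,z'}.$$

Apply (3) to $\delta=\dot\rho\cos z$ and to $\delta=\dot\rho\sin z$, and add the results:

$$0\le D+\iint W(x,y)\,\Pi_r(z-z')\cos(z-z')\,\dot\rho_{x,z}^\top J\dot\rho_{y,z'}.$$

The Poisson kernel satisfies

$$\Pi_r(z)\cos z=\frac{1+r^2}{2r}\,\Pi_r(z)-\frac{1-r^2}{2r}.$$

The constant term contributes nothing, because $\int\dot\rho\,dz=0$. We obtain $0\le-\frac{(1-r)^2}{2r}D$, so $D=0$.

Every local minimum is therefore independent of $z$. On profiles independent of $z$, the functionals $\mathcal F_{W^{(r)}}$ and $\mathcal F_W$ coincide. Lemma 18.1 gives $\Gamma(W^{(r)},S)\le\Gamma(W,S)$.

**Free energy.** Let $\lambda_0=(1-\sqrt r)/(2\sqrt r)$, so that $\lambda_0>1$ and $\lambda_0^{-2}\le9r$. For $w\in\mathbb T$ and $|\lambda|\le\lambda_0$, the function

$$k_{w,\lambda}(z)=1+\lambda\big(\Pi_{\sqrt r}(w-z)-1\big)$$

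is a probability density on $\mathbb T$. Given any profile $\rho$ on $[0,1]\times\mathbb T$, put $\rho^{w,\lambda}_x=\int k_{w,\lambda}(z)\rho_{x,z}\,dz$. By convexity of $I$,

$$\mathcal F_W(\rho^{w,\lambda})\le G_w(\lambda):=\mathcal E_W(\rho^{w,\lambda})+\int k_{w,\lambda}(z)\,I(\rho_{\cdot,z})\,dz.\tag{4}$$

The right side is a quadratic polynomial $G(\rho)+u_w\lambda+q_w\lambda^2$. Its constant term does not depend on $w$, and $\int u_w\,dw=0$. Since $\Pi_{\sqrt r}*\Pi_{\sqrt r}=\Pi_r$,

$$\mathcal F_{W^{(r)}}(\rho)=\int G_w(1)\,dw=G(\rho)+\int q_w\,dw.\tag{5}$$

By (4) and (5), $\min\mathcal F_{W^{(r)}}\ge\min\mathcal F_W$. Profiles independent of $z$ give equality.

**Lower bound.** We may assume $\Gamma=\Gamma(W,S)>0$. Let $0<\varepsilon<\Gamma$. Choose two profiles for $W$ whose height $c$ exceeds both of their values by more than $\Gamma-\varepsilon$. They lie in different path components $A,A'$ of $\{\mathcal F_W<c\}$. Name these so that their minimum values satisfy $a\ge a'$. Then $c-a>\Gamma-\varepsilon$.

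Consider any path of profiles for $W^{(r)}$ from a minimizer in $A$ to a minimizer in $A'$. Its average over $z$ must leave $A$. By (4) at $\lambda=0$, the function $G$ reaches $c$ along the path. Fix $c'\in(a,c)$, and let $\rho$ be the first point with $G(\rho)=c'$. The average of $\rho$ over $z$ still lies in $A$.

Suppose that $q_w<0$. Choose the sign of $\lambda$ so that $u_w\lambda\le0$. Then $G_w(\lambda)$ decreases as $|\lambda|$ grows to $\lambda_0$. By (4), the profile $\rho^{w,\lambda}$ stays in $A$, and so $a\le c'+q_w\lambda_0^2$.

It follows that $q_w\ge-9r(c'-a)$ for every $w$. By (5),

$$\mathcal F_{W^{(r)}}(\rho)-a\ge(1-9r)(c'-a).$$

Letting $c'\to c$ and then $\varepsilon\to0$ completes the proof. ◀

### 9.2 Disconnected Graphons with the Same Exponents

Let $W_1$ equal $1/4$ on $[0,\frac12]^2$ and 0 elsewhere. Let $W_2$ be the same, except that it equals $1/2$ on $(\frac12,\frac34]^2$.

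A component of mass $a$ and constant density $p$ contributes $a\mathcal F_{ap}$ to the free energy functional, where $\mathcal F_{ap}$ is the functional of the constant graphon $ap$. Isolated vertices contribute a convex function. The depth of a sum of functions of separate variables is the largest of their depths, as one sees by moving the variables to their minimizers one at a time. Both nontrivial components have $ap=1/8$. Hence, for all $S$,

$$\Gamma(W_1,S)=\Gamma(W_2,S)=\tfrac12\,\Gamma(\tfrac18,S).$$

## 10 Appendix

### 10.1 Proof of Proposition 3

The Lipschitz bound follows from (1), since $|\mathcal F_W-\mathcal F_U|\le C_S\|W-U\|_\square$.

The dynamics is reversible and has nonnegative spectrum. By [9, Chapter 12],

$$(\mathrm{gap}^{-1}-1)\log2\le\tau_{mix}\le\lceil\mathrm{gap}^{-1}\log(4/\mu_{\min})\rceil.$$

Since $\log(1/\mu_{\min})=O(n)$, it suffices to find the exponential rate of the spectral gap.

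**Reduction to blocks.** Changing $H$ by at most $\varepsilon n$ changes all stationary probabilities and transition capacities by factors $e^{O(\varepsilon n)}$. The same is therefore true of the gap. Order the vertices so that $\|W_{G_n}-W\|_\square\to0$, and approximate $W$ by a graphon with $k$ equal steps. We may then assume that $W$ is such a graphon and that $H(\sigma)=n\mathcal E_W(y(\sigma))$. Here $y(\sigma)$ lists the spin frequencies in $k$ nearly equal blocks of vertices.

Let $f$ be the restriction of $\mathcal F_W$ to profiles constant on steps, shifted so that $\min f=0$. Moving a profile linearly to its average on each step does not increase $\mathcal F_W$. So $\operatorname{dep}(f)=\Gamma:=\Gamma(W,S)$.

There are polynomially many frequency vectors $y$. By Stirling's formula, the set $\Omega_y$ of configurations with frequencies $y$ has measure $e^{-nf(y)+o(n)}$, uniformly in $y$. Since $f$ is uniformly continuous, continuous paths and lattice paths of frequency vectors give the same heights up to $o(1)$.

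**Upper bound on the gap.** We may assume $\Gamma>0$. For small $\varepsilon$, take $y,y'$ whose height $c$ exceeds both of their values by at least $\Gamma-\varepsilon$. Consider the configurations whose frequencies can be reached from $y$ by a lattice path with $f\le c-\varepsilon$. This set contains $\Omega_y$ and misses $\Omega_{y'}$. The total capacity of its boundary is at most $e^{-n(c-\varepsilon)+o(n)}$. Using its indicator as a test function gives $\mathrm{gap}\le e^{-n(\Gamma-2\varepsilon)+o(n)}$.

**Lower bound on the gap.** Join each pair $y,y'$ by a self-avoiding lattice path on which $f\le f(y)+f(y')+\Gamma+o(1)$. For $\sigma\in\Omega_y$ and $\sigma'\in\Omega_{y'}$, route $\mu(\sigma)\mu(\sigma')$ units of flow as follows. First lift the lattice path, starting at $\sigma$. Then reach $\sigma'$ by at most $n$ transpositions within blocks, each performed as two updates. Average these routes over all vertex permutations that preserve the blocks.

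The routes have polynomial length, and the flow is constant on each orbit of transitions. An orbit starting in $\Omega_z$ has total capacity at least $e^{-nf(z)-o(n)}$. It carries flow at most $e^{-n(f(z)-\Gamma)+o(n)}$. By [12], the inverse gap is at most the maximum route length times the maximum ratio of flow to capacity. Hence $\mathrm{gap}^{-1}\le e^{n\Gamma+o(n)}$. ◀

### 10.2 Proof of Lemma 18

Let $A$ be a path component of $\{\mathcal F_W<c\}$. It is relatively open. Take a minimizing sequence $\rho_l\in A$ that converges weakly to some $\rho$.

On the segment from $\rho_l$ to $\rho$, the energy tends uniformly to $\mathcal E_W(\rho)$, since $T_W$ is compact. The function $I$ is convex and weakly lower semicontinuous. Hence $\mathcal F_W\le\inf_A\mathcal F_W+o(1)$ on the segment. So $\rho$ lies in $A$, minimizes $\mathcal F_W$ there, and is a local minimum.

Taking $c$ slightly above the value of a given profile, we can join that profile to a local minimum of no larger value with an arbitrarily small rise. This proves part 1.

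For part 2, let $\rho'$ be the profile defined by the right side of the fixed point equation. Convexity of $I$ gives

$$\mathcal F_W\big((1-\varepsilon)\rho+\varepsilon\rho'\big)\le\mathcal F_W(\rho)-\varepsilon\int\mathrm{KL}(\rho_x\,\|\,\rho'_x)\,dx+O(\varepsilon^2).$$

A local minimum therefore has $\rho=\rho'$. In particular its entries are bounded away from zero, and (3) is the second derivative test in the direction $\delta$. ◀

### 10.3 Proof of Lemma 16

By Lemma 18.1, it suffices to show that there is only one local minimum. Let $\rho$ be a local minimum, and put $u(x)=\mathbb E_xt$. By Lemma 18.2, $\rho_x\propto e^{-B\Phi_x}$, where

$$\begin{aligned}\Phi_x(t,i)&=\hat h(t,i)+\int U(x,y)\,\mathbb E_y\hat J\big((t,i),\cdot\big)\,dy\\&=(1+Kd(x))\,|t-c(x)|^2+\phi_x(t,i)+\text{const},\qquad c=\frac{K\,T_Uu}{1+Kd}.\end{aligned}\tag{6}$$

The function $\phi_x$ is supported in a fixed compact subset of $\{|t|>1\}$. It and its derivatives are bounded independently of $K$, $B$, $x$ and $\rho$. All estimates below are uniform in $x$ and $\rho$, and $o(1)$ refers to $B\to\infty$ with $K$ fixed.

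**Step 1: summation by parts.** Let $\partial$ be the derivative in $t$ along a unit vector. Suppose that $f$ and its first two derivatives are $O_K(1)$ on the box. We claim that for large $K$,

$$B\,\mathbb E_x[f\,\partial\Phi_x]=\mathbb E_x[\partial f]+O_K(B^{-2}).\tag{7}$$

It is enough to treat coordinate directions. The increment of $fe^{-B\Phi_x}$ over one grid step is

$$B^{-4}\big(\partial f-Bf\,\partial\Phi_x+O_K(B^{-2})\big)e^{-B\Phi_x}.$$

These increments telescope to boundary terms. By (6), $c(x)$ is at distance at least $K^2/(K+1)\ge K/2$ from the boundary of the box. Since $\phi_x$ is bounded, the boundary has probability $O_K(e^{-B})$ when $K$ is large. This proves (7).

**Step 2: most vertices are near $t=0$.** Taking $f$ to be each coordinate of $t$ in (7) gives

$$\mathbb E_x[t\cdot\nabla\Phi_x]=O_K(1/B).\tag{8}$$

By symmetry of $U$, the integral of the left side over $x$ is $2N+O(1)$. So $N\le C$ for large $B$, with $C$ independent of $K$.

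Let $\partial'$ be the derivative in $t'$ in the same direction as $\partial$. Taking $f=1$ in (7) and integrating gives

$$\int\mathbb E_x\partial\hat h+\frac12\iint U\,\mathbb E_x\mathbb E_y(\partial+\partial')\hat J=o(1).\tag{9}$$

Next let $\delta_x=B(\partial\Phi_x-\mathbb E_x\partial\Phi_x)\rho_x$. By (7), and since $\sum_s|\delta_x(s)|=O_K(B)$,

$$\sum_s\frac{\delta_x(s)^2}{\rho_x(s)}\le B\big(\mathbb E_x\partial^2\Phi_x+o(1)\big),\qquad\delta_x^\top\hat J\delta_y=\mathbb E_x\mathbb E_y\,\partial\partial'\hat J+o(1).$$

Substituting into (3) and dividing by $B$ gives

$$\int\mathbb E_x\partial^2\hat h+\frac12\iint U\,\mathbb E_x\mathbb E_y(\partial+\partial')^2\hat J\ge-o(1).\tag{10}$$

The operator $\partial+\partial'$ annihilates $K|t-t'|^2$. So the integrands in (9) and (10) are Lipschitz independently of $K$. Let $Q\in\mathcal Q(U)$ be the quotient of the label marginal. By Lemma 11, the two left sides differ from $\partial\Psi(\bar t,Q)$ and $\partial^2\Psi(\bar t,Q)$ by errors that vanish as $K\to\infty$.

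Now let $K\to\infty$, with $B$ large enough in terms of $K$. Every limit point of $(\bar t,Q)$ consists of a quotient of $U$ and a stable point for that quotient. By hypothesis, $\bar t\to0$. Lemma 11 then shows that $p=\int\rho_x(|t|>1)\,dx$ tends to zero.

Since $\chi(t')=0$ for $|t'|\le1$, we have $|\nabla\phi_x|\le\frac12+O(p)$. Fix any $K$ large enough that, for all large $B$,

$$|\nabla\phi_x|\le\mathbf 1_{|t|>1},\qquad\text{and hence}\qquad|\phi_x|\le(|t|-1)_+.\tag{11}$$

**Step 3: all vertices are near $t=0$.** Let $M=\operatorname{ess\,sup}_x\mathbb E_x|t|^2$. By (6), (8) and (11),

$$(1+2Kd(x))\,\mathbb E_x|t|^2\le2Kd(x)M+O_K(1/B).$$

Since $d\le1$, this gives $M=O_K(1/B)$. Therefore $|c(x)|=o(1)$.

Consider any distribution on the spins proportional to $e^{-B\Phi}$, where $\Phi$ has the form (6) with $|c(x)|=o(1)$ and satisfies (11). For large $B$, it gives mass at most $e^{-B/3}$ to $\{|t|>1\}$. On $\{|t|\le1\}$ it is a discretized Gaussian, and the mesh $B^{-4}$ is negligible compared with its standard deviation. So the covariance matrix of $t$ is

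$$\frac{\mathrm{Id}+o(1)}{2B(1+Kd(x))}.\tag{12}$$

**Step 4: uniqueness.** Let $\tilde\rho$ be another local minimum, with corresponding $\tilde u$ and $\tilde\Phi$. Put

$$\zeta_1=\operatorname*{ess\,sup}_x|u(x)-\tilde u(x)|,\qquad\zeta_2=\operatorname*{ess\,sup}_x\sum_{|t|>1,\ i}|\rho_x(t,i)-\tilde\rho_x(t,i)| .$$

Up to an additive constant,

$$\Phi_x-\tilde\Phi_x=-2K\,t\cdot T_U(u-\tilde u)(x)+O(\zeta_2)\mathbf 1_{|t|>1},$$

and $|T_U(u-\tilde u)(x)|\le d(x)\zeta_1$.

Interpolate linearly between the two potentials. Step 3 applies to every intermediate distribution. The derivative of an expectation along the interpolation is, up to sign, $B$ times its covariance with $\Phi_x-\tilde\Phi_x$. The tail bound and (12) therefore give

$$\zeta_1\le\Big(\frac K{K+1}+o(1)\Big)\zeta_1+o(1)\,\zeta_2,\qquad\zeta_2\le o(1)\,(\zeta_1+\zeta_2).$$

For large $B$ this forces $\zeta_1=\zeta_2=0$. The two potentials then agree up to constants, so $\rho=\tilde\rho$. ◀
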